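\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\SE}{\operatorname{SE}(3)}
\newcommand{\Lalge}{{\mathfrak g}}
\newcommand{\proj}{\pi_{\Lalge}}
\newcommand{\Mn}{\mathbb R^{n\times n}}
\newcommand{\xim}{\xi_{\rm m}}

\begin{document}
\title{A Short Proof of Chang's Convergence Theorem for Observers of Velocity Bias and State on Real Matrix Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chang's theorem that a continuous observer built in Euclidean space recovers, globally and exponentially, the state and the constant velocity bias of an invariant kinematic system on a matrix Lie group. The hypotheses are the original ones. The state is measured through a constant invertible matrix; the velocity, the state and its inverse are bounded; the integral gain is positive; and the proportional gain exceeds the sum of the bounds on velocity and bias. The proof constructs no strict Lyapunov function. It differentiates only the energy of the error, and one application of the Arzel\`a--Ascoli theorem then shows that a fixed fraction of this energy is lost in every unit of time. A separate calculation gives a rate in closed form. The special Euclidean group serves as an example.
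\end{abstract}

\section{Introduction}
Let $G\subset\Mn$ be a matrix Lie group with Lie algebra $\Lalge$, and let $g(t)\in G$ move with velocity $\xi(t)\in\Lalge$ according to
\[
\dot g=g\xi .
\]
The state $g$ and an unknown constant $b\in\Lalge$ are to be recovered from the signals
\[
\xim=\xi+b,\qquad A=Fg,
\]
where $F$ is a known invertible matrix. Chang \cite{Ch19} designed a continuous observer on $\Mn\times\Lalge$ for this task. His main theorem says that it converges globally and exponentially if $\xi$, $g$ and $g^{-1}$ are bounded, the gain $k_I$ is positive, and the gain $k_P$ exceeds the sum of the bounds on $\|\xi\|$ and $\|b\|$. In this paper we prove the same theorem by a simpler argument.

The closest works are the following. The proof in \cite{Ch19}, like that of Chang and Lee \cite{ChLe18} for $\SO$, adds a small cross term to the energy of the error. It requires a threshold for the coefficient of that term, the positive definiteness of three auxiliary quadratic forms, and a term-by-term estimate of the derivative of the modified energy. Shanbhag and Chang \cite{ShCh24} study a modified observer with the energy alone. They obtain convergence to zero from two second derivatives and two applications of Barbalat's lemma. They then infer uniformity, and hence an exponential rate, from the fact that the energy does not depend explicitly on time. That inference needs a further argument, as $\dot x=-x/(1+t)$ with energy $x^2$ shows. Error systems of this type also occur in adaptive control, where they are treated by the general theory of persistent excitation \cite{MoNa77,An77}.

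Our proof starts from the same energy as \cite{Ch19,ChLe18,ShCh24}. If no energy is lost on a time interval, then the state error vanishes there. So does the bias error, because it drives the state error through the invertible matrix $A$. The same reasoning applies to a uniform limit of solutions that lose less and less energy, and this gives the exponential rate. Nothing has to be guessed or tuned: there is no cross term, no auxiliary quadratic form and no second derivative, and no stability theorem is quoted.

Passing to a limit of time translates is a classical idea. It underlies Artstein's extension of LaSalle's invariance principle \cite{Ar78}, and related compactness arguments appear in \cite{ChChLoSi08} for persistently excited systems and in \cite{Me26} for the observability of attitude and gyro bias. Our contribution is to observe that an elementary form of this idea replaces the whole construction in \cite{Ch19}. The measured velocity multiplies only the state error, which vanishes in the limit. We therefore need no limit of the velocities, and so no weak compactness or theory of limiting equations. We have not found this proof of Chang's theorem in the literature.

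Section \ref{section:main} states the theorem and treats the other observers of \cite{Ch19}. Section \ref{section:example} relaxes the gain condition on $\SE$, and Section \ref{section:conclusion} concludes. The first part of the Appendix is the complete proof of the theorem.

\section{Main Results}
\label{section:main}
We equip $\Mn$ with the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm $\|\cdot\|$, and write $\proj$ for the orthogonal projection onto $\Lalge$. The extreme singular values of $X$ are $\sigma_{\min}(X)$ and $\sigma_{\max}(X)$, so that $\|XY\|\le\sigma_{\max}(X)\|Y\|\le\|X\|\|Y\|$. The velocity need only be measurable. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

We use the Arzel\`a--Ascoli theorem in its basic form: a uniformly bounded, equicontinuous sequence of maps $[0,1]\to\mathbb R^N$ has a subsequence that converges uniformly to a continuous map.

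\subsection{Observer I}
Let $(g(t),\xi(t))\in G\times\Lalge$, $t\ge0$, be a trajectory of $\dot g=g\xi$. The hypotheses are those of \cite{Ch19}.

\begin{assumption}\label{as:A}
The signal $A=Fg$ is measured, where $F\in\Mn$ is constant and invertible.
\end{assumption}

\begin{assumption}\label{as:xi}
The signal $\xim=\xi+b$ is measured, where $b\in\Lalge$ is constant and unknown.
\end{assumption}

\begin{assumption}\label{as:bound}
For some positive numbers $B_\xi$, $B_b$, $L_g$, $U_g$ and all $t\ge0$, we have $\|\xi(t)\|\le B_\xi$, $\|b\|\le B_b$ and
\[
L_g\le\sigma_{\min}(g(t))\le\sigma_{\max}(g(t))\le U_g .
\]
\end{assumption}

Chang's observer has state $(\bar A,\bar b)\in\Mn\times\Lalge$ and reads
\begin{subequations}\label{obs:one}
\begin{align}
\dot{\bar A}&=\bar A\xim-A\bar b+k_P(A-\bar A),\label{obs:one:A}\\
\dot{\bar b}&=-k_I\proj(A^T(A-\bar A)).\label{obs:one:b}
\end{align}
\end{subequations}
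It is affine in its state with bounded coefficients, so its solutions exist for all $t\ge0$. For every observer in this paper we put
\[
E_A=A-\bar A,\qquad e_b=b-\bar b .
\]

\begin{theorem}[{\cite[Theorem II.4]{Ch19}}]\label{thm:main}
Let Assumptions \ref{as:A}--\ref{as:bound} hold, and let $k_P>B_\xi+B_b$ and $k_I>0$. Then there are $a>0$ and $C>0$ such that every solution of \eqref{obs:one} in $\Mn\times\Lalge$ satisfies
\begin{equation}\label{final}
\|E_A(t)\|+\|e_b(t)\|\le C(\|E_A(0)\|+\|e_b(0)\|)e^{-at}
\end{equation}
for all $t\ge0$. The same $a$ and $C$ serve for all trajectories and biases that obey the given bounds.
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, the bound \eqref{final} holds, with another $C$, for $E_g=g-F^{-1}\bar A$ in place of $E_A$.
\end{corollary}
\begin{proof}
We have $E_A=FE_g$ with $F$ constant and invertible.
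\end{proof}

\begin{remark}\label{rem:general}
The proof uses only the error system \eqref{error} and the properties (P1) and (P2) listed after it. Hence it proves exponential decay for every system of the form \eqref{error} with measurable coefficients and $k_I>0$ that satisfies (P1), for some $\delta>0$, and (P2). Here $\Lalge$ may be any linear subspace of $\Mn$. Under Assumptions \ref{as:A}--\ref{as:bound} this gives two further results.

1. For the gains of Theorem \ref{thm:main}, the projection may be dropped from \eqref{obs:one:b}. Take the subspace to be $\Mn$.

2. The observer of \cite{ShCh24}, which has $A\xim$ in place of $\bar A\xim$ in \eqref{obs:one:A}, satisfies \eqref{final} for all $k_P,k_I>0$. Take $D_tX=-k_PX$.
\end{remark}

\begin{remark}
Let $F(t)$ be continuously differentiable and uniformly continuous, with $F$ and $F^{-1}$ bounded, and add $\dot FF^{-1}A$ to the right side of \eqref{obs:one:A} as in \cite{Ch19}. Keep the other hypotheses of Theorem \ref{thm:main}. The error system is unchanged and $A=Fg$ still satisfies (P2), so \eqref{final} holds. No bound on $\dot F$ is needed, whereas $\dot F$ would appear in the derivative of a cross term containing $A$.
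\end{remark}

Theorem \ref{thm:main} specifies no value of $a$, and our proof of it produces none. The following supplement, which that proof does not use, provides one.

\begin{proposition}\label{prop:rate}
Under the hypotheses of Theorem \ref{thm:main}, put $\ell=\sigma_{\min}(F)L_g$ and
\[
K=\frac{k_I\sigma_{\max}(F)U_g}{k_P}+\frac{2B_\xi+B_b}{\ell}.
\]
Then \eqref{final} holds, for a suitable $C$, with
\[
a=\frac{(k_P-B_\xi-B_b)\,k_I}{2\,(k_I+K^2+k_P^2/\ell^2)} .
\]
\end{proposition}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Observer II}
The second observer of \cite{Ch19} uses a different measurement.

\begin{assumption}\label{as:A:two}
The signal $A=g^{-1}F$ is measured, where $F\in\Mn$ is constant and invertible.
\end{assumption}

The observer is
\begin{subequations}\label{obs:two}
\begin{align}
\dot{\bar A}&=-\xim\bar A+\bar bA+k_P(A-\bar A),\\
\dot{\bar b}&=k_I\proj((A-\bar A)A^T).\label{obs:two:b}
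\end{align}
\end{subequations}
It is the transpose of Observer I, so it needs no analysis of its own.

\begin{theorem}[{\cite[Theorem II.10]{Ch19}}]\label{thm:two}
Let Assumptions \ref{as:xi}, \ref{as:bound} and \ref{as:A:two} hold, and let $k_P>B_\xi+B_b$ and $k_I>0$. Then the conclusion of Theorem \ref{thm:main} holds for \eqref{obs:two}.
\end{theorem}
\begin{proof}
The group $G'=\{h^{-T}\mid h\in G\}$ has Lie algebra $\Lalge'=\{\eta^T\mid\eta\in\Lalge\}$, and $\proj(X)^T=\pi_{\Lalge'}(X^T)$. Replace $g$ by $g^{-T}$, each of $F,A,\bar A$ by its transpose, and each of $\xi,\xim,b,\bar b$ by minus its transpose. Then $\dot g=g\xi$ and Assumptions \ref{as:A}--\ref{as:bound} hold on $G'$, with singular value bounds $1/U_g$ and $1/L_g$. The observer \eqref{obs:two} becomes \eqref{obs:one}, and the norms of the errors are unchanged. Apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Variants}
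The two variants in \cite{Ch19} have $A^{-1}$ instead of $A^T$ in \eqref{obs:one:b} and in \eqref{obs:two:b}, respectively.

\begin{theorem}\label{thm:variants}
Let Assumptions \ref{as:xi} and \ref{as:bound} hold, and let $k_P>2B_\xi+B_b$ and $k_I>0$. Then the conclusion of Theorem \ref{thm:main} holds for the variant of \eqref{obs:one} under Assumption \ref{as:A}, and for the variant of \eqref{obs:two} under Assumption \ref{as:A:two}.
\end{theorem}
\begin{proof}
For the first variant, $Z=A^{-1}E_A$ and $e_b$ satisfy
\[
\dot Z=(Z\xim-\xi Z-k_PZ)-e_b,\qquad \dot e_b=k_I\proj(Z).
\]
This has the form \eqref{error} with the identity in place of $A$, and (P1) holds with $\delta=k_P-2B_\xi-B_b$. By Remark \ref{rem:general}, the pair $(Z,e_b)$ obeys a bound of the form \eqref{final}. So does $(E_A,e_b)$, since $A$ and $A^{-1}$ are bounded. The substitution in the proof of Theorem \ref{thm:two} turns the second variant into the first.
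\end{proof}

\begin{remark}
Both variants are introduced in \cite{Ch19} with the gain condition used here. For the second one, the statement of \cite[Theorem II.16]{Ch19}, whose proof is omitted there, has $k_P>B_\xi+B_b$ instead. We do not claim that larger range.
\end{remark}

\section{Example: Application to $\SE$}
\label{section:example}
For $G=\SE$, write
\[
g=\begin{bmatrix}R&x\\0&1\end{bmatrix},\quad
\xi=\begin{bmatrix}\hat\Omega&v\\0&0\end{bmatrix},\quad
b=\begin{bmatrix}\hat b_\Omega&b_v\\0&0\end{bmatrix},
\]
where $R\in\SO$ and $\hat\Omega y=\Omega\times y$. Suppose that $x$, $\Omega$ and $v$ are bounded, so that Assumption \ref{as:bound} holds, and let $B_v=\sup_t\|v(t)\|$.

The size of $k_P$ matters only in the inequality in (P1), which involves only the symmetric parts of $\xi$ and $b$. The same fact is used for $\SO$ in \cite{ChLe18}. The symmetric part of $\xi$ has eigenvalues $0,0,\pm\|v\|/2$, so
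\[
|\langle X,X\xi\rangle|,\ |\langle X,\xi X\rangle|\le\tfrac12\|v\|\|X\|^2 .
\]
The corresponding bounds hold for $b$ and for the transposes. By Remark \ref{rem:general}, the conditions on $k_P$ can therefore be replaced by
\[
k_P>\tfrac12(B_v+\|b_v\|)
\]
in Theorems \ref{thm:main} and \ref{thm:two}, and by
\[
k_P>B_v+\tfrac12\|b_v\|
\]
in Theorem \ref{thm:variants}.

The simulations in \cite[Section III]{Ch19} run \eqref{obs:two} and its variant with $k_P=4$ and
\begin{gather*}
x(t)=(\cos t,\sin t,\cos t),\qquad \Omega(0)=(2,0,1),\\
b_\Omega=(1,0.5,-1),\qquad b_v=(0.5,-0.5,0.5).
\end{gather*}
Here $\|\xi(0)\|+\|b\|=\sqrt{11}+\sqrt{21}/2>5$, so this gain does not satisfy $k_P>B_\xi+B_b$. However, $B_v=\sup_t\|\dot x(t)\|=\sqrt2$ and $\|b_v\|=\sqrt3/2$, so both thresholds above are less than $2$. This accounts for the convergence seen in those simulations.

\section{Conclusion}
\label{section:conclusion}
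Under its original hypotheses, Chang's theorem follows from the energy inequality and one passage to a uniform limit. The argument uses only that the state error is damped and that the bias error drives it through a bounded, uniformly continuous matrix with bounded inverse. For this reason a single proof serves all the observers considered here, each under its stated gain condition.

\appendix

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $E=E_A$, $e=e_b$, $D_tX=X\xim(t)-k_PX$ and $\delta=k_P-B_\xi-B_b>0$. Subtracting \eqref{obs:one} from $\dot A=A\xim-Ab$ and $\dot b=0$ gives the linear system
\begin{equation}\label{error}
\dot E=D_tE-Ae,\qquad \dot e=k_I\proj(A^TE)
\end{equation}
on $\Mn\times\Lalge$. By Assumption \ref{as:bound} and $\dot A=A\xi$,
\begin{itemize}
\item[(P1)] the linear maps $D_t$ are uniformly bounded, and $\langle X,D_tX\rangle\le-\delta\|X\|^2$ for all $X$;
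\item[(P2)] $A$ and $A^{-1}$ are bounded, and $A$ is uniformly continuous.
\end{itemize}
Since $e\in\Lalge$, we have $\langle e,\proj(A^TE)\rangle=\langle Ae,E\rangle$. Hence the energy $W=\|E\|^2+\|e\|^2/k_I$ satisfies
\begin{equation}\label{energy}
\dot W=2\langle E,D_tE\rangle\le-2\delta\|E\|^2 .
\end{equation}

It suffices to find $\theta\in(0,1)$ such that
\begin{equation}\label{step}
W(s+1)\le\theta W(s)
\end{equation}
for all $s\ge0$ and all solutions of \eqref{error}, whatever the trajectory and bias within the given bounds. For then $W(t)\le\theta^{t-1}W(0)$, which gives \eqref{final} with $a=-\frac12\ln\theta$, the norms $\sqrt W$ and $\|E\|+\|e\|$ being equivalent.

Suppose that \eqref{step} fails for each $\theta=1-1/j$, $j\ge2$. Translate the $j$th counterexample in time so that $s=0$, scale its solution to unit initial energy, and mark it with the index $j$. Thus
\[
W_j(0)=1,\qquad W_j(1)>1-1/j .
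\]
On $[0,1]$ the pairs $(E_j,e_j)$ are uniformly bounded by \eqref{energy}, and so are their derivatives by \eqref{error}. By (P2) and the Arzel\`a--Ascoli theorem, a subsequence of $(A_j,E_j,e_j)$ converges uniformly to a continuous limit $(A_*,E_*,e_*)$, and each $A_*(t)$ is invertible.

Integrating \eqref{energy} gives $2\delta\int_0^1\|E_j\|^2dt<1/j$, so $E_*=0$. Integrating the first equation of \eqref{error} and passing to the limit, where all terms containing $E_j$ vanish, gives
\[
\int_0^tA_*e_*\,d\tau=0\qquad(0\le t\le1).
\]
Hence $A_*e_*=0$, and so $e_*=0$. But then $W_j(0)\to0$ along the subsequence, which contradicts $W_j(0)=1$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:rate}}
\begin{proof}
Here we do make $W$ strict. Following the general method of Praly \cite{Pr19}, we add the square of a quantity that obeys a stable equation driven by $E$. Keep the notation above, and put $Z=A^{-1}E$ and $w=e+k_PZ$. From \eqref{error} and $\dot A=A\xi$ we get $\dot Z=Z\xim-\xi Z-w$, so
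\[
w+\frac{\dot w}{k_P}=\frac{k_I}{k_P}\proj(A^TE)+Z\xim-\xi Z .
\]
Since $\|Z\|\le\|E\|/\ell$, the right side has norm at most $K\|E\|$. Squaring and discarding $\|\dot w\|^2/k_P^2$ gives
\[
\|w\|^2+\frac1{k_P}\frac{d}{dt}\|w\|^2\le K^2\|E\|^2 .
\]
Together with \eqref{energy}, this yields $\dot V\le-\delta Q$ for
\[
V=W+\frac{\delta\|w\|^2}{k_PK^2},\qquad Q=\|E\|^2+\frac{\|w\|^2}{K^2}.
\]
The Cauchy--Schwarz inequality, applied to $\|e\|\le\|w\|+k_P\|E\|/\ell$, gives $\|e\|^2\le(K^2+k_P^2/\ell^2)Q$. As $\delta\le k_P$, the stated value of $a$ satisfies
\[
V\le Q+\frac{\|e\|^2}{k_I}\le\frac{\delta}{2a}\,Q .
\]
Therefore $\dot V\le-2aV$. Finally, $\|w\|\le\|e\|+k_P\|E\|/\ell$ shows that $W\le V\le cW$ for a constant $c$. Hence $W(t)\le cW(0)\exp(-2at)$, and \eqref{final} follows.
\end{proof}

\end{document}
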